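# Gaussian Process Intensities Are Either Infinitely Divisible or Indecomposable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the intensity $f(G)$ of a Cox process can be split into two independent random intensities. Here $G$ is any non-constant continuous stationary Gaussian process on $\mathbb{R}^d$, and $f$ is any non-constant, non-negative analytic link with finitely many critical points. If $f$ is quadratic and the covariance of $G$ is a Green kernel, the intensity is infinitely divisible. In every other case it admits no non-trivial splitting at all. In particular, the exponential, sigmoid, probit and softplus links give indecomposable intensities for every such $G$ and on every connected window. This extends the solution of Lévy's problem on squared Gaussian processes from the square to all such links, and strengthens its negative half from "not infinitely divisible" to "indecomposable".

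## 1. INTRODUCTION

Bayesian models for the intensity of a Poisson process mostly fall into two families. In the first, the intensity is a positive function of a Gaussian process (GP). Smoothness and length scales are then easy to specify, but the likelihood contains an integral whose law is usually unknown. In the second, the intensity is a sum of independent random contributions, as in gamma mixtures and shot-noise models. The integral is then handled exactly, and inference amounts to allocating events to sources.

Kom Samo & Roberts (2015) borrow from both families. They keep a log-Gaussian intensity at inducing points and give its integral a gamma law. This raises the question of whether the two families can be reconciled exactly: is there a link under which a GP prior is a sum of independent parts? We answer this for stationary GPs and analytic links. Only the square can do it, and only with a Green kernel. For every other pair of link and kernel, not even one independent random component can be split off.

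## 2. RELATED WORK

Møller et al. (1998) introduced the log-Gaussian Cox process, Adams et al. (2009) used a sigmoid link, and McCullagh & Møller (2006) and Lloyd et al. (2015) used the square. Priors built from independent contributions were developed by Lo & Weng (1989), Wolpert & Ickstadt (1998), Møller (2003) and James (2005). Kottas & Sansó (2007), Kom Samo & Roberts (2015) and Tang & Palacios (2024) treat the integrated intensity as a random variable in its own right. Møller (2005) compares log-Gaussian, shot-noise and permanental processes under operations including superposition.

The closest earlier results concern the square. Lévy (1948) showed that a rank-one Wishart matrix is indecomposable, and raised the question of when a squared Gaussian vector is infinitely divisible. Griffiths (1984) and Bapat (1989) answered it. Eisenbaum & Kaspi (2006) showed that a centred Gaussian process has an infinitely divisible square exactly when its covariance is a Green function, up to a deterministic rescaling. Marcus & Rosen (2008) and Eisenbaum & Kaspi (2009) treated non-zero means. Part (c) of our theorem belongs to this line of work and is not new. These characterisations do not cover other links, and do not say whether a square that is not infinitely divisible can still be split.

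Single marginals give little guidance, since the lognormal law is infinitely divisible (Thorin, 1977). Three classical ideas enter our proofs:

- the recovery of a local variance from squared increments (Baxter, 1956);
- the additivity of squared Bessel processes (Shiga & Watanabe, 1973), which suggests why the square is special;
- the connection between Markovian quadratic forms and positive ground states (Reed & Simon, 1978, Section XIII.12).

## 3. MODEL

### 3.1 Setup

Let $G$ be a centred stationary Gaussian process on $\mathbb{R}^d$ with continuous paths and covariance $K(x-y)$. We assume throughout that $K$ is not constant. It need not be strictly positive definite.

A ***link*** is a non-constant real-analytic function $f:\mathbb{R}\to[0,\infty)$ with finitely many critical points. A constant mean of $G$ can be absorbed into $f$. The link is ***quadratic*** if $f(g)=c+a(g-b)^2$ with $a>0$. We write
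$$\lambda(x)=f(G(x)),\qquad \Lambda(dx)=\lambda(x)\,dx .$$

A ***window*** is a non-empty connected open set $\mathcal S\subset\mathbb{R}^d$. We say that $\Lambda$ is ***decomposable*** on $\mathcal S$ if its restriction to $\mathcal S$ has the law of $\xi+\xi'$, where $\xi$ and $\xi'$ are independent locally finite random measures and neither is deterministic. Otherwise it is ***indecomposable***. The two parts are not required to be stationary, identically distributed, or related to Gaussian processes. We say that $\Lambda$ is ***infinitely divisible*** if, for every $m$, it has the law of a sum of $m$ i.i.d. random measures.

Let $A$ be a finite set of inducing points whose covariance matrix $K_A$ is invertible. The ***kriging weights*** $p_a(x)$ are defined by
$$\mathrm E\big(G(x)\mid G(a),\,a\in A\big)=\sum_{a\in A}p_a(x)\,G(a).$$
We call $K$ a ***Green kernel*** if $p_a(x)\ge 0$ for all such $A$, all $a\in A$ and all $x\in\mathbb{R}^d$. For strictly positive definite $K$, this is equivalent to $K$ being the Green function of a transient Markov process, by Appendix F and Theorem 3.6 of Eisenbaum & Kaspi (2006).

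### 3.2 Tractability discussion

On a bounded window, the marginal likelihood of a data set $\mathcal D=\{s_1,\dots,s_n\}$ is
$$p(\mathcal D)=\mathrm E\Big(e^{-\int_{\mathcal S}\lambda}\prod_{i=1}^n\lambda(s_i)\Big).$$
Kom Samo & Roberts (2015) point out that this involves the prior only through the joint law of $\lambda(s_1),\dots,\lambda(s_n)$ and $\int_{\mathcal S}\lambda$.

Independent parts simplify that law. If $\lambda=\lambda_1+\lambda_2$ with independent summands, then
$$p(\mathcal D)=\sum_{\mathcal D_1\subset\mathcal D}p_1(\mathcal D_1)\,p_2(\mathcal D\setminus\mathcal D_1).$$
If $\lambda$ is the sum of a Poisson collection of functions $y$ with mean measure $\nu$, the splitting can be carried to the end:
$$p(\mathcal D)=\exp\Big(-\!\int\!\big(1-e^{-\int_{\mathcal S}y}\big)\,\nu(dy)\Big)\sum_{\pi}\prod_{B\in\pi}\int e^{-\int_{\mathcal S}y}\prod_{s\in B}y(s)\,\nu(dy).$$
The sum is over partitions $\pi$ of $\mathcal D$. This is the calculus of James (2005), and it needs neither a grid nor thinning points. We ask which GP priors allow even the first step.

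### 3.3 Our result

#### 3.3.1 Intuition

Suppose that $f(G)$ has the law of $Y+Y'$, with $Y$ and $Y'$ independent. Any copy of $Y$ added to any copy of $Y'$ must then look like $f(G)$. We test this in three ways.

*Rough processes.* A path of $f(G)$ reveals the local variance $f'(G(x))^2$ of its increments. Both values and local variances add across independent summands. The curve $g\mapsto(f(g),f'(g)^2)$ must therefore overlap its own translates. For a quadratic link the curve lies on a straight line, so it does.

*Smooth processes.* Occasionally $G$ moves by a distance of order one over a very short interval, and it then does so almost linearly. One summand must carry this movement. Resampling the other summand shifts the path by a constant, so the graph of $f$ must contain a raised copy of a piece of itself. No link has this property.

*Quadratic links.* If a kriging weight is negative, the most likely way to make a suitable linear functional of $(G-b)^2$ large has $G-b$ changing sign. An independent positive summand blocks the sign change, and this is incompatible with the exponential moments of $(G-b)^2$.

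#### 3.3.2 Statement

**Theorem 1.** *Let $G$ and $f$ be as in Section 3.1.*

*(a) If $f$ is not quadratic, then $\Lambda$ is indecomposable on every window.*

*(b) If $f$ is quadratic and $K$ is not a Green kernel, then $\Lambda$ is indecomposable on $\mathbb{R}^d$. If $K$ is twice differentiable, it is indecomposable on every window.*

*(c) If $f$ is quadratic and $K$ is a Green kernel, then $\Lambda$ is infinitely divisible.*

The proof first replaces arbitrary random measures by continuous non-negative processes (Appendix A) and establishes two facts about links (Appendix B). It then fixes a direction in which $G$ is not constant. Appendix C treats non-quadratic links when $G$ is not mean-square differentiable in that direction, and Appendix D treats all links when it is. Together they give (a) and the second sentence of (b). Appendix E gives the first sentence of (b), and Appendix F gives (c).

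## 4. INFERENCE

**Approximate splittings.** Indecomposability also constrains approximations. Below, convergence of random measures is in distribution, for the vague topology.

**Proposition 2.** *Suppose that $\Lambda$ is indecomposable on $\mathcal S$.*

*(a) Let $\xi_k,\xi_k'$ be independent for each $k$, with $\xi_k+\xi_k'\to\Lambda$. Every subsequence has a further subsequence along which $\xi_k$ or $\xi_k'$ converges to a deterministic measure.*

*(b) No sequence of infinitely divisible random measures converges to $\Lambda$.*

*(c) For all sufficiently large $t$, the Cox process with intensity $t\lambda$ is not the superposition of two i.i.d. point processes. In particular, it is not a Poisson cluster process.*

Thus gamma-process mixtures with fixed parameters cannot converge to a log-Gaussian or sigmoid-Gaussian prior, however their kernels and base measures are chosen.

**Posterior intensities.** For the exponential link, conditioning on data does not create a splitting.

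**Proposition 3.** *Let $\mathcal S$ be a bounded window and let the prior intensity be $\exp(m+G)$, with $m$ bounded and continuous. For every data set, the posterior law of the intensity measure is indecomposable on $\mathcal S$.*

Both propositions are proved in Appendix G.

## 5. EXAMPLES

The exponential, logistic, probit and softplus links are analytic and have no critical points, so Theorem 1(a) applies to them. The squared exponential kernel is twice differentiable. The remaining common case is settled by the next statement, also proved in Appendix G.

**Proposition 4.** *The Matérn kernel of smoothness $\nu>0$ on $\mathbb{R}^d$ is a Green kernel if and only if $d=1$ and $\nu\le 1/2$.*

**Table 1.** The intensity on $\mathbb{R}^d$ for common links and kernels.

| Kernel | Exponential, logistic, probit, softplus | Quadratic |
|---|---|---|
| Squared exponential | indecomposable | indecomposable |
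| Matérn, $d\ge2$ | indecomposable | indecomposable |
| Matérn, $d=1$, $\nu>1/2$ | indecomposable | indecomposable |
| Matérn, $d=1$, $\nu\le1/2$ | indecomposable | infinitely divisible |

## 6. DISCUSSION

**Comparison with the known characterisation.** For centred squares, Eisenbaum & Kaspi (2006) identify when the intensity can be divided into arbitrarily many identically distributed parts. Theorem 1 shows that, for stationary processes, there is no intermediate behaviour. If the intensity splits once, into any two non-deterministic independent parts, then it is infinitely divisible.

**Superposition and latent factors.** Outside case (c), merging two independent Cox processes with non-deterministic intensities never produces a Cox process on $\mathbb{R}^d$ with intensity $f(G)$. Kom Samo & Roberts (2015) suggest modelling several point processes through common and idiosyncratic factors. If those factors are independent sources of events, whose intensities add, the resulting model lies outside the class $f(G)$.

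**Scope.** The assumption that $K$ is not constant is needed, by Thorin's theorem. Links that are constant on an interval, such as $\max(g,0)^2$, are not covered, and neither are general non-stationary kernels.

Theorem 1 is a statement about intensities. A Cox process at one fixed low rate may be infinitely divisible although its intensity is not; see Shirai & Takahashi (2003) for a rate-dependent criterion in the permanental case. Proposition 2(c) excludes this only at high rates.

## 7. SUMMARY

A stationary Gaussian process passed through an analytic link gives an intensity that is either infinitely divisible or indecomposable. The first case occurs exactly for quadratic links with Green kernels. Apart from this case, GP priors cannot be written as sums of independent random contributions, and they are not limits of infinitely divisible priors.

## Appendix

### A. A decomposition can be taken continuous and non-negative

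**Lemma A.** *Suppose that $\Lambda$ is decomposable on a window $\mathcal S$, and put $X=f(G)-\inf f$. There are independent, non-negative, continuous processes $Y,Y'$ on $\mathcal S$ such that $Y+Y'$ has the law of $X$. Moreover, there is a point $x_0\in\mathcal S$ at which neither $Y(x_0)$ nor $Y'(x_0)$ is almost surely constant.*

**Proof.** Let $\xi+\xi'$ be a decomposition. Almost surely, $\xi+\xi'$ has a continuous density. By Fubini's theorem there are fixed measures $\mu,\mu'$ such that $\xi+\mu'$, $\mu+\xi'$ and $\mu+\mu'$ all have continuous densities almost surely.

Let $Y$ be the density of $\xi+\mu'$. Let $Y'$ be the density of $\mu+\xi'$ minus that of $\mu+\mu'$. These processes are independent, continuous and not deterministic, and their sum is the density of $\xi+\xi'$.

Let $m(x)$ and $m'(x)$ be the essential infima of $Y(x)$ and $Y'(x)$. By independence $m+m'=\inf f$, so both are finite. If $\mathrm P(Y(x)<t)>0$, the same holds at nearby points by Fatou's lemma. Hence $m$ is upper semicontinuous, and so is $m'$. As their sum is constant, both are continuous. Subtracting them makes $Y$ and $Y'$ non-negative, with essential infimum $0$ at every point.

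The sets $\{x:\mathrm P(Y(x)>0)>0\}$ and $\{x:\mathrm P(Y'(x)>0)>0\}$ are open and non-empty, and they cover $\mathcal S$. Since $\mathcal S$ is connected, they have a common point $x_0$. ∎

In Appendices C to E we suppose that $\Lambda$ is decomposable and derive a contradiction. We replace $f$ by $f-\inf f$, so that $X=f(G)$. We let $Y_1,Y_2,Y_3$ be copies of $Y$ and $Y_1',Y_2',Y_3'$ copies of $Y'$, all independent. Each process
$$X_{ij}=Y_i+Y_j'$$
has the law of $X$.

We also fix a unit vector $e$ such that $t\mapsto K(te)$ is not constant, and let $F$ be the spectral measure of this function. Put
$$\sigma(\delta)^2=\mathrm{Var}\big(G(\delta e)-G(0)\big)=\int|e^{i\delta\omega}-1|^2F(d\omega),\qquad \lambda_2=\int\omega^2F(d\omega)\in(0,\infty].$$

### B. A link contains no raised copy of itself

Let $\Gamma=\{(f(g),f'(g)^2):g\in\mathbb{R}\}$.

**Lemma B.** *(i) If $\alpha\ne0$ and $f(\alpha g+\beta)=f(g)+h$ on an interval, then $h=0$.*

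*(ii) If $f$ is not quadratic, there is a closed discrete set $H\subset\mathbb{R}$ with the following property. Suppose that, for uncountably many $y$, there is a $v$ such that $(y,v)$ and $(y+h,v+\kappa)$ both lie in $\Gamma$. Then $h\in H$. If in addition $\kappa=0$, then $h=0$.*

**Proof.** (i) By analyticity the identity holds on $\mathbb{R}$. Take the infimum of both sides.

(ii) The critical points cut $\mathbb{R}$ into finitely many open intervals. On the $i$-th interval, $f$ is an analytic bijection onto an open interval $I_i$, with analytic inverse $\tau_i$. Put $\varphi_i=(f'\circ\tau_i)^2$.

We have $\varphi_i'=2f''\circ\tau_i$. If this were constant, $f$ would be a polynomial of degree at most two. Being non-constant and bounded below, it would be quadratic. So no $\varphi_i'$ is constant.

Under the hypothesis, there is a pair $(i,j)$ for which
$$\varphi_j(y+h)=\varphi_i(y)+\kappa \tag{1}$$
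at uncountably many points of $I_i\cap(I_j-h)$. By analyticity, (1) holds on all of this interval. Let $H_{ij}$ be the set of $h$ for which the interval is non-empty and (1) holds on it for some $\kappa$.

Suppose that $h,h'\in H_{ij}$ and $0<|h-h'|<|I_j|$. The open intervals $I_i$, $I_j-h$ and $I_j-h'$ meet pairwise, so they share a subinterval. There $\varphi_j'(y+h)=\varphi_j'(y+h')$. By analyticity, $\varphi_j'$ has period $|h-h'|$ on $I_j$.

A non-constant continuous function on an interval cannot have arbitrarily small periods. The points of $H_{ij}$ are therefore uniformly separated, and $H=\bigcup_{i,j}H_{ij}$ is closed and discrete.

If $\kappa=0$, define $\tau(g)=\tau_j(f(g)+h)$ on $\tau_i(I_i\cap(I_j-h))$. Then $f'(\tau)\tau'=f'$, while (1) gives $f'(\tau)^2=f'^2$. So $\tau'\equiv1$ or $\tau'\equiv-1$, and (i) gives $h=0$. ∎

### C. Proof of indecomposability for rough processes and non-quadratic links

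Assume that $\lambda_2=\infty$ and that $f$ is not quadratic. Fix $x\in\mathcal S$.

**Step 1: a path determines its local variance.** By Fatou's lemma, $\sigma(\delta)/\delta\to\infty$ as $\delta\downarrow0$. The functions $(e^{i\delta\omega}-1)/\sigma(\delta)$ have norm one in $L^2(F)$ and tend to zero uniformly on bounded sets. They therefore tend to zero weakly.

We can thus choose $\delta_n\downarrow0$, with $x+\delta_ne\in\mathcal S$ and $\sigma(\delta_n)\le2^{-n}$, such that the standard normal variables
$$Z_n=\frac{G(x+\delta_ne)-G(x)}{\sigma(\delta_n)}$$
satisfy $|\mathrm{Cov}(Z_n,Z_l)|\le2^{-n}$ for $l<n$.

The covariance matrix of $Z^N=(Z_1,\dots,Z_N)$ then has operator norm at most $2$. Hence $\mathrm{Var}(|Z^N|^2/N)\le8/N$. The Borel–Cantelli lemma along perfect squares, together with monotonicity of $|Z^N|^2$, gives $|Z^N|^2/N\to1$ almost surely.

For a function $w$, let $D^Nw\in\mathbb{R}^N$ have entries $(w(x+\delta_ne)-w(x))/\sigma(\delta_n)$. By Taylor's theorem, the $n$-th entry of $D^NX-f'(G(x))Z^N$ is $O(\sigma(\delta_n)Z_n^2)$, which tends to zero almost surely. Consequently
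$$V(X):=\lim_{N\to\infty}\frac{|D^NX|^2}{N}\ \text{ exists, and }\ (X(x),V(X))\in\Gamma,\quad\text{almost surely}. \tag{2}$$

For deterministic $v$ with $|v|\le M\sqrt N$, we have $\mathrm{Var}(\langle Z^N,v\rangle/N)\le2M^2/N$. Applying Cauchy–Schwarz to the Taylor remainder, we get, for all $M,\varepsilon>0$,
$$\sup_{|v|\le M\sqrt N}\mathrm P\big(|\langle D^NX,v\rangle|>\varepsilon N\big)\to0. \tag{3}$$
Statements (2) and (3) concern only the law of $X$, so they hold for every $X_{ij}$.

**Step 2: local variances add.** Put
$$U=D^N(Y_1-Y_2)=D^NX_{11}-D^NX_{21},\qquad U'=D^N(Y_1'-Y_2')=D^NX_{11}-D^NX_{12}.$$
These vectors are independent. By (2), $|U'|/\sqrt N$ is bounded in probability. By (3), $\langle U,v\rangle/N\to0$ in probability, uniformly over $|v|\le M\sqrt N$. Conditioning on $U'$ gives $\langle U,U'\rangle/N\to0$ in probability.

Expanding the squares shows that
$$|D^NX_{11}|^2+|D^NX_{22}|^2-|D^NX_{12}|^2-|D^NX_{21}|^2=2\langle U,U'\rangle .$$
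Hence, almost surely,
$$V(X_{11})-V(X_{12})=V(X_{21})-V(X_{22}).$$
Given $(Y_1',Y_2')$, the two sides are independent and identically distributed. They therefore equal a constant $\kappa=\kappa(Y_1',Y_2')$.

With $h=Y_1'(x)-Y_2'(x)$, the two points $(X_{12}(x),V(X_{12}))$ and $(X_{11}(x),V(X_{11}))$ of $\Gamma$ thus differ by $(h,\kappa)$. If $Y(x)$ has no atoms, then, given $(Y_1',Y_2')$, neither has $X_{12}(x)$. Lemma B(ii) then yields:
$$\text{if $Y(x)$ has no atoms, then almost surely } h\in H,\ \text{ and }\ \kappa=0\text{ implies }h=0. \tag{4}$$
The same holds with the roles of $Y$ and $Y'$ exchanged.

**Step 3: conclusion.** Define
$$C=\{x\in\mathcal S:Y_1(x)-Y_2(x)\in H\text{ a.s.}\},\qquad C'=\{x\in\mathcal S:Y_1'(x)-Y_2'(x)\in H\text{ a.s.}\}.$$
Both sets are closed in $\mathcal S$, because the paths are continuous and $H$ is closed.

The variable $X(x)$ has no atoms, so at least one of $Y(x)$ and $Y'(x)$ has none. By (4), $C\cup C'=\mathcal S$. On $C$ the variable $Y(x)$ is purely atomic, and on $C'$ so is $Y'(x)$. Hence $C\cap C'=\emptyset$.

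By connectedness, one of the two sets is $\mathcal S$. Say $C'=\mathcal S$. Then $Y(x)$ has no atoms for any $x$. The continuous process $Y_1'-Y_2'$ takes its values in $H$ on a countable dense set, hence everywhere, and so it is constant in space.

It follows that $D^NX_{11}=D^NX_{12}$, so $\kappa=0$. By (4), $Y_1'=Y_2'$ almost surely. Thus $Y'$ is deterministic, contradicting Lemma A. ∎

### D. Proof of indecomposability for differentiable processes

Assume that $\lambda_2<\infty$. The link may be quadratic. For a process $W$ and small $\delta$, write
$$W^\delta(u)=W(x_0+\delta ue),\qquad u\in[0,1].$$

**Step 1: short pieces of $G$ are nearly linear.** Put $s=G^\delta(1)-G^\delta(0)$ and $R(u)=G^\delta(u)-G^\delta(0)-su$. Mean-square differentiability gives
$$\mathrm{Var}(s)\sim\lambda_2\delta^2,\qquad \sup_u\mathrm{Var}\,R(u)=o(\delta^2).$$
Continuity of the paths and dominated convergence give $\mathrm E\sup|R|\to0$. The Borell–TIS inequality (Adler & Taylor, 2007, Theorem 2.1.1) implies
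$$\mathrm P\big(\sup|R|>\mathrm E\sup|R|+r\big)\le2\exp\Big(-\frac{r^2}{2\sup_u\mathrm{Var}\,R(u)}\Big).$$
We can therefore choose $\eta_\delta\to0$ with $\delta^2\log\mathrm P(\sup|R|>\eta_\delta)\to-\infty$.

Call a function on $[0,1]$ *regular* if it equals $f(a+su+r(u))$ for some $a\in\mathbb{R}$, some $|s|\le M$ and some continuous $r$ with $\sup|r|\le\eta_\delta$. Call it *steep* if it has such a representation with $|a|\le1$ and $1\le s\le2$.

Given $s$, the variable $G^\delta(0)$ is normal with mean $-s/2$ and variance tending to $K(0)$. Hence there is a constant $C_0$, depending only on $K$ and $e$, such that for small $\delta$
$$\mathrm P(X^\delta\text{ is steep})\ge e^{-C_0/\delta^2}.$$
Fix $M$ so large that, for small $\delta$,
$$\mathrm P(X^\delta\text{ is not regular})\le e^{-(C_0+1)/\delta^2}.$$

**Step 2: resampling one summand.** Choose disjoint compact intervals $J_2,J_3$, each of positive probability for $Y(x_0)$. Choose $J_2',J_3'$ in the same way for $Y'(x_0)$. Choose $\eta_\delta'\to0$ so slowly that $Y^\delta$ and $Y'^\delta$ oscillate by at most $\eta_\delta'$ with probability tending to one.

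Let $E_\delta$ be the event that:

- $X_{11}^\delta$ is steep;
- for $i=2,3$, we have $Y_i(x_0)\in J_i$ and $Y_i'(x_0)\in J_i'$;
- for $i=2,3$, both $Y_i^\delta$ and $Y_i'^\delta$ oscillate by at most $\eta_\delta'$.

By independence, $\mathrm P(E_\delta)\ge c\,e^{-C_0/\delta^2}$ for some $c>0$. For small $\delta$ this exceeds $4e^{-(C_0+1)/\delta^2}$. So $E_\delta$ contains an outcome at which $X_{12}^\delta$, $X_{13}^\delta$, $X_{21}^\delta$ and $X_{31}^\delta$ are all regular. Pick one such outcome for each $\delta$. All the functions involved are uniformly bounded, because $0\le Y_1,Y_1'\le X_{11}$.

**Step 3: passing to the limit.** A bounded sequence of regular functions, with $\delta\to0$, has a subsequence converging uniformly either to some $f(a+su)$ or to a constant. This is clear if the parameters $a$ stay bounded. If they tend to $\pm\infty$, then $f$, being eventually monotone and bounded along the sequence, has a finite limit there.

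Pass to a subsequence along which the five functions $X_{ij}^\delta$ above converge, and along which the copies with index $2$ or $3$ converge to constants. Then $Y_1^\delta\to y$ and $Y_1'^\delta\to y'$ for some functions $y,y'$. Their sum is $f(a+su)$ with $s\ge1$, which is not constant. By symmetry we may assume that $y$ is not constant.

The limits of $X_{12}^\delta$ and $X_{13}^\delta$ are $y+c_2$ and $y+c_3$, with $c_j\in J_j'$. Neither is constant, so
$$y(u)+c_j=f(a_j+s_ju),\qquad s_j\ne0,\quad j=2,3.$$
Subtracting gives $f(\alpha g+\beta)=f(g)+c_3-c_2$ on an interval, with $\alpha=s_3/s_2\ne0$. Since $c_2\ne c_3$, this contradicts Lemma B(i). ∎

### E. Proof of indecomposability for quadratic links when a kriging weight is negative

After rescaling, $X=(G-b)^2$, and $\mathcal S=\mathbb{R}^d$. For a finitely supported real function $\theta$, write $\theta(X)=\sum_a\theta_aX(a)$.

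**Step 1: a consequence of decomposability.** By Lemma A and continuity, there is an open ball $B$ centred at $x_0$ such that each of $Y$ and $Y'$ is positive throughout $B$ with positive probability. By independence and non-negativity,
$$\mathrm E\big(e^{\theta(X)};\,X>0\text{ on }B\big)\ \ge\ \mathrm E\big(e^{\theta(Y)}\big)\ \mathrm E\big(e^{\theta(Y')};\,Y'>0\text{ on }B\big).$$
The last factor is strictly positive, and the same inequality holds with $Y$ and $Y'$ exchanged. Therefore
$$\mathrm E\big(e^{\theta(X)};\,X>0\text{ on }B\big)<\infty\quad\Longrightarrow\quad\mathrm E\,e^{\theta(X)}<\infty. \tag{5}$$
We construct a $\theta$ for which (5) fails.

**Step 2: a top eigenfunction that takes both signs.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and put $k_x=K(\cdot-x)$. The finite-rank operator $T_\theta=\sum_a\theta_a\,k_a\otimes k_a$ satisfies $\langle h,T_\theta h\rangle=\sum_a\theta_ah(a)^2$.

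Since $K$ is not a Green kernel, there are $A$, $a_0\in A$ and $x$ with $p_{a_0}(x)<0$. Put $\theta_{a_0}=1$, and $\theta_a=-M$ at the other points of $A$. Write $T=T_\theta$.

The $k_a$, $a\in A$, are linearly independent. By Sylvester's law of inertia, $T$ has exactly one positive eigenvalue $\rho$, and it is simple. Its eigenfunction $g$ lies in the span of the $k_a$.

As $\langle g,Tg\rangle>0$, we may normalise $g(a_0)=1$, and then $M\sum_{a\ne a_0}g(a)^2<1$. Since $g(x)=\sum_ap_a(x)g(a)$, we have $g(x)<0$ for large $M$. Fix such an $M$.

**Step 3: moving the sign change into $B$.** Let $z$ be the first zero of $g$ on the segment from $a_0$ to $x$. By stationarity we may translate the whole configuration so that $z=x_0$.

Let $L$ equal $(\rho-T)^{-1}$ on $g^\perp$ and zero on the span of $g$. It is bounded, and positive definite on $g^\perp$. The vector $k_z$ is non-zero and orthogonal to $g$, so $\langle k_z,Lk_z\rangle>0$. By continuity there is a point $z'\in B$ on the segment, before $z$, with
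$$g(z')>0,\qquad\langle k_z,Lk_{z'}\rangle>0 .$$

For small $\varepsilon>0$, the operator $\tilde T=T-\varepsilon\,k_{z'}\otimes k_{z'}$ has a simple positive top eigenvalue $\rho_1$. First-order perturbation theory gives its eigenfunction as
$$\tilde g=g-\varepsilon\,g(z')\,Lk_{z'}+O(\varepsilon^2).$$
Hence $\tilde g(z)<0<\tilde g(z')$ for small $\varepsilon$. Fix such an $\varepsilon$, and let $\tilde\theta$ be the weights for which $\tilde T=T_{\tilde\theta}$.

**Step 4: exponential moments.** Let $\mathcal E$ be the span of the $k_a$ for $a\in A\cup\{z,z'\}$. It contains $\tilde g$. At these points, $G$ has the same joint law as a standard Gaussian element $\zeta$ of $\mathcal E$. Put
$$\rho_2=\max\big\{\langle h,\tilde Th\rangle:\ h\in\mathcal E,\ \|h\|=1,\ h(z)h(z')\ge0\big\}.$$
The constraint set is compact and contains no multiple of $\tilde g$, so $\rho_2<\rho_1$. Choose $t>0$ with $2t\rho_2<1<2t\rho_1$.

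Up to a constant, $\mathrm E\,e^{t\tilde\theta(X)}$ is the integral over $\mathcal E$ of
$$\exp\Big(t\langle\zeta,\tilde T\zeta\rangle-\tfrac12\|\zeta\|^2+O(1+\|\zeta\|)\Big).$$
This integral diverges, because $2t\rho_1>1$.

If $X>0$ on $B$, then $G-b$ has constant sign on $B$, by continuity. So $(\zeta(z)-b)(\zeta(z')-b)>0$. Within this region, as $\|\zeta\|\to\infty$, every limit point $h$ of $\zeta/\|\zeta\|$ satisfies $h(z)h(z')\ge0$. Thus $\limsup\langle\zeta,\tilde T\zeta\rangle/\|\zeta\|^2\le\rho_2$ there, and the integral over the region converges. This contradicts (5) for the weights $t\tilde\theta$. ∎

### F. Green kernels give infinitely divisible squares

This part is essentially known (Marcus & Rosen, 2008; Eisenbaum & Kaspi, 2009). We include a proof matching our definition. Let $K$ be a Green kernel. Taking a single inducing point shows that $K\ge0$.

**Linear dependence is trivial.** Consider a minimal linear relation $\sum_ic_iG(x_i)=0$. Every ratio $-c_j/c_i$ with $i\ne j$ is a kriging weight, so the coefficients have pairwise opposite signs. There are therefore two of them, and stationarity gives $G(x_1)=G(x_2)$. After merging such points, the covariance matrix of any finite set is invertible.

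**The weights sum to at most one.** Suppose that $K_{A\cup\{x\}}$ is invertible. For any $y$, the conditional covariance of $G(x)$ and $G(y)$ given the values on $A$ is a positive multiple of the weight of $x$ in the kriging of $y$ from $A\cup\{x\}$. Hence
$$K(x-y)\ge\sum_{a\in A}p_a(x)K(a-y).$$
Let $w(x)=\int K(x-y)e^{-\varepsilon|y|}\,dy$, which is positive and finite. Integrating the last inequality gives $w(x)\ge\sum_ap_a(x)w(a)$. Also $w(a)\ge e^{-\varepsilon|a-x|}w(x)$. Letting $\varepsilon\to0$ gives $\sum_ap_a(x)\le1$.

For $Q=K_A^{-1}$, the numbers $-Q_{ij}/Q_{ii}$, $j\ne i$, are the weights for predicting point $i$ from the others. So
$$Q_{ij}\le0\ \ (i\ne j),\qquad \kappa:=Q\mathbf 1\ge0. \tag{6}$$

**The Laplace transform.** For $t_i\ge0$, put $C=(Q+\mathrm{diag}(t))^{-1}$ and
$$\psi(t)=-\log\mathrm E\exp\Big(-\tfrac12\sum_it_i(G(x_i)-b)^2\Big).$$
A Gaussian integral gives
$$\partial_i\psi=\tfrac12C_{ii}+\tfrac12b^2(C\kappa)_i^2 .$$
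The entries of $C$ are non-negative, since $C^{-1}$ is positive definite with non-positive off-diagonal entries. Moreover $\partial_jC_{il}=-C_{ij}C_{jl}$. Hence each $\partial_i\psi$ is completely monotone in $t$, and $e^{-\psi/m}$ is a Laplace transform for every $m$.

The finite-dimensional laws of $f(G)$ are therefore infinitely divisible. The measure $\Lambda$ is the almost sure vague limit of its Riemann sums, and infinite divisibility passes to limits (Kallenberg, 2017). ∎

### G. Proofs of Propositions 2, 3 and 4

**Proof of Proposition 2.** (a) On each compact set, the masses of $\xi_k$ and $\xi_k'$ are bounded by that of their sum. Both sequences are therefore tight. Any joint subsequential limit is a pair of independent random measures whose sum has the law of $\Lambda$. One of the two is deterministic.

(b) Suppose that such a sequence exists, and split each term into two i.i.d. halves. By (a), both halves have a deterministic subsequential limit. Then $\Lambda$ is deterministic, which is false.

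(c) Let $N_t$ be the Cox process. Then $N_t/t\to\Lambda$ as $t\to\infty$. If $N_t$ had two i.i.d. halves for arbitrarily large $t$, the argument for (b) would apply. Every Poisson cluster process has two i.i.d. halves, obtained by splitting its parent process. ∎

**Proof of Proposition 3.** Put $w=\exp\big(m+\sum_iK(\cdot-s_i)\big)$. By the Cameron–Martin formula, the posterior is the law of the measure $w\,e^G\,dx$, reweighted by the exponential of minus its total mass on $\mathcal S$.

Suppose that it decomposes as $\xi+\xi'$. Reweight by $e^{\xi(\mathcal S)}e^{\xi'(\mathcal S)}$. This factor has finite expectation, because it undoes the previous reweighting. It is a product, so it preserves independence. It is positive, so neither part becomes deterministic. Dividing both parts by $w$ now decomposes $e^G\,dx$, contrary to Theorem 1(a). ∎

**Proof of Proposition 4.** Take the length scale to be one. The spectral density is proportional to $(1+|\omega|^2)^{-\beta}$ with $\beta=\nu+d/2$, and $\mathcal H$ is the Sobolev space $H^\beta(\mathbb{R}^d)$. The condition $\beta\le1$ is equivalent to $d=1$ and $\nu\le1/2$.

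If $\beta\le1$, then $(1+\omega^2)^\beta-1$ is the exponent of a symmetric Lévy process. The kernel $K$ is a multiple of the Green function of this process killed at rate one. By Theorem 3.6(ii) of Eisenbaum & Kaspi (2006), the inverse of every finite covariance matrix then has non-positive off-diagonal entries. So all kriging weights are non-negative.

Conversely, let $K$ be a Green kernel. For any function $u$, its squared norm in $\mathcal H$ is the supremum over finite sets of
$$u^{T}Qu=\sum_{i<j}(-Q_{ij})(u_i-u_j)^2+\sum_i\kappa_iu_i^2 .$$
All coefficients are non-negative by (6). Hence $\|\sin(Mu)/M\|\le\|u\|$ for every $M>0$.

Take $u$ smooth, compactly supported, and equal to $x_1$ on a ball. Let $\chi\ge0$ be a non-zero smooth function supported in that ball. The integral of $\sin(Mu)/M$ against $\chi(x)\sin(Mx_1)$ is of order $1/M$, while the latter function has $H^{-\beta}$ norm $O(M^{-\beta})$. Thus $\|\sin(Mu)/M\|\ge cM^{\beta-1}$ for large $M$, which forces $\beta\le1$. ∎

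## References

Adams, R. P., Murray, I., and MacKay, D. J. C. Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities. *ICML*, 2009.

Adler, R. J. and Taylor, J. E. *Random Fields and Geometry*. Springer, 2007.

Bapat, R. B. Infinite divisibility of multivariate gamma distributions and M-matrices. *Sankhyā A*, 51, 1989.

Baxter, G. A strong limit theorem for Gaussian processes. *Proceedings of the American Mathematical Society*, 7, 1956.

Eisenbaum, N. and Kaspi, H. A characterization of the infinitely divisible squared Gaussian processes. *Annals of Probability*, 34, 2006.

Eisenbaum, N. and Kaspi, H. On permanental processes. *Stochastic Processes and their Applications*, 119, 2009.

Griffiths, R. C. Characterization of infinitely divisible multivariate gamma distributions. *Journal of Multivariate Analysis*, 15, 1984.

James, L. F. Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Annals of Statistics*, 33, 2005.

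Kallenberg, O. *Random Measures, Theory and Applications*. Springer, 2017.

Kom Samo, Y.-L. and Roberts, S. Scalable nonparametric Bayesian inference on point processes with Gaussian processes. *ICML*, 2015. arXiv:1410.6834.

Kottas, A. and Sansó, B. Bayesian mixture modeling for spatial Poisson process intensities, with applications to extreme value analysis. *Journal of Statistical Planning and Inference*, 137, 2007.

Lévy, P. The arithmetical character of the Wishart distribution. *Proceedings of the Cambridge Philosophical Society*, 44, 1948.

Lloyd, C., Gunter, T., Osborne, M. A., and Roberts, S. J. Variational inference for Gaussian process modulated Poisson processes. *ICML*, 2015.

Lo, A. Y. and Weng, C.-S. On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Annals of the Institute of Statistical Mathematics*, 41, 1989.

Marcus, M. B. and Rosen, J. Infinite divisibility of Gaussian squares with non-zero means. *Electronic Communications in Probability*, 13, 2008.

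McCullagh, P. and Møller, J. The permanental process. *Advances in Applied Probability*, 38, 2006.

Møller, J. Shot noise Cox processes. *Advances in Applied Probability*, 35, 2003.

Møller, J. Properties of spatial Cox process models. *Journal of Statistical Research of Iran*, 2, 2005.

Møller, J., Syversveen, A. R., and Waagepetersen, R. P. Log Gaussian Cox processes. *Scandinavian Journal of Statistics*, 25, 1998.

Reed, M. and Simon, B. *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.

Shiga, T. and Watanabe, S. Bessel diffusions as a one-parameter family of diffusion processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 27, 1973.

Shirai, T. and Takahashi, Y. Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes. *Journal of Functional Analysis*, 205, 2003.

Tang, B. and Palacios, J. Exact Bayesian Gaussian Cox processes using random integral. arXiv:2406.19722, 2024.

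Thorin, O. On the infinite divisibility of the lognormal distribution. *Scandinavian Actuarial Journal*, 1977.

Wolpert, R. L. and Ickstadt, K. Poisson/gamma random field models for spatial statistics. *Biometrika*, 85, 1998.
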